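\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{When Does Adaptive Preconditioning Overfit Benignly?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The risk of preconditioned least squares is well understood when the preconditioner is fixed before training, but this excludes optimizers such as Adam. We study the interpolant reached by steepest descent in an arbitrary norm. This class contains every fixed preconditioner, the small-step limit of full-batch Adam, and the spectral descent underlying Muon. For Gaussian data with any covariance, we show that one scalar fixed-point equation determines the cost of fitting label noise: when this cost is small, our dimension-free upper and lower bounds agree up to a squared logarithm of the cost itself. For Adam on independent features we obtain a necessary and sufficient condition for benign overfitting, together with a closed form for the limiting estimator and its risk whenever the cost of noise vanishes. Adam shrinks each coefficient through a nonlinear function of its size that does not depend on the variance of the feature. On power-law spectra $\lambda_j=j^{-a}$, gradient descent can overfit benignly only when $a\le1$, whereas Adam can do so exactly when $1<a\le2$.
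\end{abstract}

\section{Introduction}

Large models are commonly trained by updates of the form
\begin{equation}
\theta_{k+1}=\theta_k-\eta P_k\nabla L(\theta_k),
\end{equation}
possibly with momentum, where $P_k$ is computed from the gradients themselves. Adam \cite{KB15} divides each coordinate of the gradient by its recent magnitude, and Muon \cite{JJB24} does the same to singular values. With more parameters than samples, the choice of $P_k$ decides which interpolant is returned, and hence the test error.

For a \emph{fixed} matrix $P$, Amari et al.\ \cite{ABG21} computed this error in high-dimensional linear regression. They showed that natural gradient descent (NGD) has the smallest variance, and that the bias depends on how the signal is aligned with the features. They left adaptive methods as an important open problem. The obstacle is that the limit of an adaptive method depends nonlinearly on the labels and on the whole training path. Under the squared loss it need not minimize the norm associated with the optimizer \cite{GLSS18}. Thus neither random matrix formulas nor results on minimum-norm interpolation apply to it.

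We analyze the path directly. Section~\ref{sec:risk} treats steepest descent in an arbitrary norm, and Section~\ref{sec:adam} gives sharper results for Adam. Throughout, ``Adam'' means its full-batch, small-step limit (Proposition~\ref{prop:adam}). Three factors govern the risk.
\begin{enumerate}[leftmargin=*,itemsep=0.5mm]
\item \textbf{Label noise.} To each norm and covariance we attach a radius $\tau$ and an index $\V\in(0,1)$, defined by projecting a Gaussian vector onto the norm ball. When $\V$ is small, fitting noise of variance $\sigma^2$ costs between $c\sigma^2\V/\log^2(e/\V)$ and $C\sigma^2\V$. In particular, fitting noise is harmless if and only if $\V\to0$.
\item \textbf{Size of the signal.} Suppose $\V\to0$. The teacher is learned if it can be approximated by vectors of norm $o(\tau)$, and only if it can be approximated by vectors of norm $O(\tau)$.
\item \textbf{Decay of the spectrum.} On power laws, gradient descent (GD) and Adam overfit benignly in adjacent, disjoint ranges of the exponent. In the first range Adam does no better than the zero predictor. In the second, GD is inconsistent for every number of features.
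\end{enumerate}
For Adam on independent features, with an arbitrary spectrum and teacher, we prove two exact statements.
\begin{itemize}[leftmargin=*,itemsep=0.5mm]
\item Section~\ref{sec:exact} gives the limiting estimator and risk in closed form when $\V\to0$.
\item Section~\ref{sec:iff} gives a necessary and sufficient condition for consistency.
\end{itemize}

\section{Background and Related Works}

\paragraph{Adaptive Methods as Steepest Descent.}
The relation between Adam and sign descent appears in \cite{BH18,MWE21}, and \cite{BN24} describes several modern optimizers as steepest descent in suitable norms. Their implicit bias has a variational description in separable classification \cite{GLSS18,ZZC24,TGKV24} and under weight decay \cite{XL24}. For unregularized regression, \cite{WRS17} constructed a data set on which adaptive methods generalize worse than GD. Dynamical mean-field theory \cite{CCM21} describes first-order methods with Lipschitz updates over bounded times when $d\asymp n$. Here the update may be discontinuous, it runs until interpolation, and the ratio $d/n>1$ is arbitrary.

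\paragraph{Risk of Interpolating Estimators.}
Benign overfitting of GD was characterized in \cite{BLLT20,TB23}; see \cite{WBK25} for comparisons with ridge regression and SGD. Interpolants that are linear in the labels were optimized in \cite{ABG21,OR21}. The closest work for general norms is \cite{KZSS21}, which gives sufficient conditions for consistency of the \emph{minimum-norm} interpolant. Sharp rates for isotropic $\ell_p$ interpolation are in \cite{WDY22,DRSY22}. Inequality \eqref{eq:G3} below is a uniform bound of the kind introduced in \cite{KZSS21}, and our indices use the Gaussian projection problem studied in \cite{Cha14}. What we add is a way to combine such static estimates with the dynamics of the optimizer, in both directions. We are not aware of an earlier necessary and sufficient condition for benign overfitting of an adaptive method in regression.

\section{Risk of Steepest Descent Interpolants}\label{sec:risk}

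We observe a matrix $X\in\R^{n\times d}$ with rows $x_i$, and labels $y=X\theta^*+\varepsilon$.
\begin{itemize}[leftmargin=*]
\item \textbf{(A1) Gaussian Data:} $d>n$, and $x_i\sim\mathcal N(0,\Sigma)$, $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent, with $\Sigma\succ0$ and $\sigma>0$.
\end{itemize}
The teacher $\theta^*$ is deterministic. The risk is $R(\theta)=\|\theta-\theta^*\|_\Sigma^2$, where $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$, and we put $M=\|\theta^*\|_\Sigma$. Given a norm $\|\cdot\|$ on $\R^d$, steepest descent on the squared loss is
\begin{equation}\label{eq:flow}
\dot\theta_t\in\argmax_{\|v\|\le1}\ \ip{v}{X^\top(y-X\theta_t)},\qquad\theta_0=0 .
\end{equation}
Solutions exist and interpolate the data at a finite time $T$ (Appendix~\ref{app:basic}). We stop there and write $\hat\theta=\theta_T$. Our bounds hold for all solutions simultaneously. The main examples are the following.
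\begin{itemize}[leftmargin=*,itemsep=0.3mm]
\item \textbf{Quadratic norms.} The norm $\|\cdot\|_{P^{-1}}$ gives the flow of \cite{ABG21} up to a change of time. This includes GD ($P=I$) and NGD ($P=\Sigma^{-1}$).
\item \textbf{Spectral norm.} If $\theta$ is a matrix, we obtain Muon without momentum and with exact orthogonalization.
\item \textbf{Maximum norm.} The norm $\|\cdot\|_\infty$ gives sign descent.
\end{itemize}
Adam approaches sign descent on bounded time intervals \cite{MWE21}. We need the corresponding statement for endpoints.

\begin{prop}\label{prop:adam}
Assume (A1). Run full-batch Adam from zero with fixed momentum parameters in $[0,1)$, step size $\eta$ and stability constant $\epsilon>0$. Almost surely, for every $\epsilon$ and all sufficiently small $\eta$, the iterates converge to an interpolant $\theta^{\eta,\epsilon}$. Moreover, \eqref{eq:flow} has a unique solution for the maximum norm, and $\lim_{\epsilon\to0}\lim_{\eta\to0}\theta^{\eta,\epsilon}=\hat\theta$.
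\end{prop}

Let $K=\{\Sigma^{1/2}\theta:\|\theta\|\le1\}$, let $\Pi_{tK}$ be the Euclidean projection onto $tK$, and let $z\sim\mathcal N(0,I_d/n)$. Define $\tau$ and $\V$ by
\begin{equation}\label{eq:def}
\E\ip{z}{\Pi_{\tau K}z}=1,\qquad \V=\E\|\Pi_{\tau K}z\|_2^2 .
\end{equation}
The left side of the first equation is continuous in $\tau$ and goes from $0$ to $d/n$. We take the smallest solution. By Stein's identity, the equation says that the projection has $n$ degrees of freedom. Since $\|\Pi_{\tau K}z\|_2^2\le\ip{z}{\Pi_{\tau K}z}$, strictly so outside $\tau K$, we have $\V<1$.

\subsection{The Variance Term: One Index for All Optimizers}

A nonlinear estimator has no teacher-independent variance, so we isolate the effect of noise by setting $\theta^*=0$. In this section $c$ and $C$ are positive absolute constants.

\begin{theo}\label{theo:var}
Assume (A1) and $\theta^*=0$. For every norm, with probability at least $1-C/(n\V)$,
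\[
R(\hat\theta)\ge\frac{c\,\sigma^2\V}{\log^2(e/\V)}\qquad\text{and}\qquad\max_{t\le T}R(\theta_t)\ge c\,\sigma^2\V .
\]
With probability at least $1-C/(n\V(1-\V)^2)$,
\[
R(\hat\theta)\le\max_{t\le T}R(\theta_t)\le\frac{C\sigma^2\V}{(1-\V)^4}.
\]
\end{theo}

Both proofs follow the angle between the residual and the noise vector. A small angle forces the residual to decay at nearly the best possible speed. In turn, such decay forces both the angle and the risk to be small, and closing this loop gives the upper bound. For the lower bound, an interpolant with much smaller risk would guarantee a certain speed at all times. The flow starts out faster than that speed, so it would stop too early to reach such an interpolant.

\begin{remark}
For a quadratic norm, $\Pi_{\tau K}$ multiplies eigencoordinates by $m\upsilon_j/(1+m\upsilon_j)$, where $\upsilon_j$ are the eigenvalues of $P\Sigma$ and $1/m$ is a Lagrange multiplier. If $m$ is treated as deterministic, \eqref{eq:def} becomes the fixed-point equation of \cite{ABG21}, and their variance formula reads $\sigma^2\V/(1-\V)$.
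\end{remark}

\paragraph{Evaluating the Index.}
Let $\|\cdot\|_*$ be the dual norm and $\varrho=\max_{\|\theta\|\le1}\|\theta\|_\Sigma$. Appendix~\ref{app:basic} shows that
\begin{equation}\label{eq:rank}
\frac nd\le\V\le\frac{4n\varrho^2}{(\E\|x_1\|_*)^2}.
\end{equation}
The left side is the value for NGD in the proportional limit, so no adaptive geometry improves on it. The right side is $O(n/d)$ for Adam when $\Sigma$ has bounded condition number, and for spectral descent when $\Sigma=I$.

\subsection{The Bias Term: A Budget on the Norm}

The radius $\tau$ limits how far the optimizer travels before the labels are memorized. We measure the teacher against it by
\[
\B=\min_\theta\Big\{\|\theta-\theta^*\|_\Sigma+\frac{\|\theta\|}{\tau}\Big\}.
\]

\begin{theo}\label{theo:bias}
Assume (A1), let $\zeta\in(0,1)$, and put $\mathcal E=\sigma^2(\V+\zeta^2)+\sigma\sqrt{M\B}$. For every norm, the following hold with probability at least $1-C/(n\zeta^2)$.
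\begin{itemize}[itemsep=0.3mm]
\item[(a)] If $\mathcal E\le c\sigma^2$, then $R(\hat\theta)\le C\mathcal E$.
\item[(b)] If $\V+\zeta^2\le c$, then $R(\hat\theta)\ge\min\{R(\theta):\|\theta\|\le4\tau\sqrt{\sigma^2+M^2}\}$.
\end{itemize}
\end{theo}

Asymptotic statements refer to the following setting.
\begin{itemize}[leftmargin=*]
\item \textbf{(A2) Bounded Signal:} $n\to\infty$ with $\sigma$ fixed and $M$ bounded. Otherwise $d$, $\Sigma$, $\theta^*$ and the norm may depend on $n$ in any way.
\end{itemize}
We call overfitting \emph{benign} if $R(\hat\theta)\to0$ in probability. Theorem~\ref{theo:var}, together with Theorem~\ref{theo:bias} for $\zeta=n^{-1/4}$, gives the next result.

\begin{coro}
Under (A1)(A2), overfitting is benign whenever $\V+\B\to0$. For $\theta^*=0$, it is benign if and only if $\V\to0$.
\end{coro}

\section{Asymptotic Risk of Adam}\label{sec:adam}

We now use the maximum norm and add one assumption.
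\begin{itemize}[leftmargin=*]
\item \textbf{(A3) Independent Features:} $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$.
\end{itemize}
Then $K$ is a box and the projection clips coordinates. With $g\sim\mathcal N(0,1)$ and $c_j=\tau\sqrt{n\lambda_j}$, equation \eqref{eq:def} becomes
\begin{equation}\label{eq:box}
\sum_{j}\PP(|g|\le c_j)=n,\qquad\V=\frac1n\sum_j\E\min(g^2,c_j^2)\asymp\frac1n\sum_j\min(1,c_j^2).
\end{equation}
Thus the spectrum enters through $\sqrt{\lambda_j}$, as it would for the fixed preconditioner $P=\Sigma^{-1/2}$. This supports an analogy drawn in \cite{ABG21}. We shall see that the analogy fails for the bias.

\subsection{The Limiting Estimator: Large Coefficients Saturate}\label{sec:exact}

Define
\[
N(w)=\Big(\sigma^2+\sum_j\lambda_j(|\theta_j^*|-w)_+^2\Big)^{1/2},\qquad
\Phi(u)=\int_0^u\exp\Big(-\frac1\tau\int_0^v\frac{dw}{N(w)}\Big)dv .
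\]

\begin{theo}\label{theo:exact}
Assume (A1-3) and $\V\to0$. Let $\bar\theta_j=\sign(\theta^*_j)\,\Phi(|\theta^*_j|)$. Then $\|\hat\theta-\bar\theta\|_\Sigma\to0$ in probability. In particular,
\[
R(\hat\theta)=\sum_j\lambda_j\big(|\theta_j^*|-\Phi(|\theta_j^*|)\big)^2+o_P(1).
\]
\end{theo}

The function $\Phi$ is concave, has slope one at zero, and saturates at a level of order $\tau$. The same function acts on every coordinate. GD shrinks coefficients whose features have small variance. Adam instead shrinks coefficients that are large, even when their features dominate the covariance.

\subsection{A Criterion for Benign Overfitting}\label{sec:iff}

Theorem~\ref{theo:var} leaves open the possibility that a nonzero signal cancels the effect of noise through the nonlinearity. For Adam this cannot happen.

\begin{theo}\label{theo:iff}
Under (A1-3), Adam overfits benignly if and only if
\[
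\frac1n\sum_j\min(1,n\tau^2\lambda_j)\to0\qquad\text{and}\qquad\sum_j\lambda_j\theta_j^{*2}\min\Big(1,\frac{\theta_j^{*2}}{\tau^2}\Big)\to0 .
\]
\end{theo}

\subsection{Power Laws: Adam Begins Where GD Ends}

\begin{coro}\label{coro:power}
Assume (A1-3) with $\lambda_j=j^{-a}$ for a fixed $a>0$, and let $\theta^*\ne0$ be a fixed, finitely supported sequence. Adam overfits benignly if and only if $d/n\to\infty$ and either
\[
1<a<2\ \text{ and }\ d=o\big(n^{1/(2-a)}\big),\qquad\text{or}\qquad a=2\ \text{ and }\ \log d=o(\sqrt n).
\]
If $a\le1$ and $d/n\to\infty$, then $R(\hat\theta)\to\|\theta^*\|_\Sigma^2$ in probability.
\end{coro}

For comparison, the bounds of \cite{BLLT20} show that GD is consistent here if $a\le1$, $d/n\to\infty$ and $\mathrm{tr}\,\Sigma=o(n)$. For $a>1$ its expected risk stays bounded away from zero, whatever $d$ is. Preconditioning by $\Sigma^{-1/2}$ amounts to GD with exponent $a/2$. Leaving out the endpoint exponents, we obtain the following benign regimes.
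\begin{center}
\begin{tabular}{lll}
\hline
Method & Exponent & Number of features\\
\hline
GD & $0<a<1$ & $n\ll d\ll n^{1/(1-a)}$\\
$P=\Sigma^{-1/2}$ & $0<a<2$ & $n\ll d\ll n^{2/(2-a)}$\\
Adam & $1<a<2$ & $n\ll d\ll n^{1/(2-a)}$\\
\hline
\end{tabular}
\end{center}
There is no exponent at which both GD and Adam are benign. The fixed preconditioner $\Sigma^{-1/2}$ also succeeds on problems where Adam learns nothing, so it is not a reliable model of Adam's bias.

\section{Discussion and Conclusion}

Steepest descent need not find a minimum-norm interpolant, yet a static quantity controls its sensitivity to noise in every norm and for every covariance. For Adam on independent features, this leads to an exact risk formula and a complete description of benign overfitting.

The results concern Gaussian data, full batches and vanishing step size. They do not cover AdaGrad, whose memory survives in that limit. When $\V$ stays bounded away from zero, as in the proportional limit, we obtain bounds and no exact formula. We also do not know whether the logarithm in Theorem~\ref{theo:var} is needed for some norm.

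\appendix
\section{Proofs and Derivations}

\subsection{Basic Properties of the Flow}\label{app:basic}

Write $|\cdot|$ for the Euclidean norm, $\ball$ for its unit ball, and $\|\cdot\|_K$ for the norm with unit ball $K$. Put
\[
\beta=\Sigma^{1/2}\theta,\qquad A=X\Sigma^{-1/2}/\sqrt n,\qquad\xi=\varepsilon/\sqrt n .
\]
From now on $y$ denotes the rescaled labels $A\beta^*+\xi$. The entries of $A$ are i.i.d.\ $\mathcal N(0,1/n)$, the risk is $|\beta-\beta^*|^2$, and $\|\beta_t\|_K\le t$. The residual $r_t=y-A\beta_t$ satisfies
\[
\dot r_t\in-\partial J(r_t),\qquad J(r)=\max_{v\in K}\ip{r}{Av},
\]
and $J$ is almost surely a norm. Multiplying $K$ by a constant changes only the clock. We extend all paths as constants after time $T$. For a residual $r$ we write $\hat r=r/|r|$, with $\hat 0=0$.

We use the following standard facts \cite[Chapter III]{Bre73}. For a seminorm $J_0$ on a Euclidean space, $\dot\rho\in-\partial J_0(\rho)$ has a unique solution from each point, called the flow of $J_0$. It is Lipschitz in time, and for almost every $t$,
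\begin{equation}\label{eq:brezis}
\tfrac{d}{dt}J_0(\rho_t)=-|\dot\rho_t|^2,\qquad|\dot\rho_t|\le|\rho_0|/t .
\end{equation}
If another curve satisfies $\dot\rho'_t\in-\partial J_0(\rho'_t)+f_t$, then for $s\le t$,
\begin{equation}\label{eq:contract}
|\rho_t-\rho'_t|\le|\rho_s-\rho'_s|+\int_s^t|f_u|\,du .
\end{equation}
The set $\partial J(r)$ is the image under $A$ of the maximizers defining $J(r)$. A measurable selection therefore lifts the flow of $J$ to a solution of \eqref{eq:flow}.

For $t<T$ define the \emph{speed} $q_t=J(\hat r_t)$. Part (a) of the next lemma is known; see \cite{BB20}. It implies $T<\infty$, because $J$ is bounded below on the unit sphere.

\begin{lemm}\label{lem:det}
\begin{itemize}[itemsep=0.3mm]
\item[(a)] For almost every $t<T$, $\frac{d}{dt}|r_t|=-q_t$ and $\dot q_t=-|r_t|\,|\frac{d}{dt}\hat r_t|^2$.
\item[(b)] $|r_t-y|^2\le2(|y|^2-|r_t|^2)$.
\item[(c)] For any $\bar\beta$, put $B=\|\bar\beta\|_K$ and $\bar r=y-A\bar\beta$. Then $|r_t|\le|\bar r|+\frac{B}{t+B}(|y|-|\bar r|)$ for $t>0$.
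\end{itemize}
\end{lemm}
\begin{proof}
Homogeneity gives $\ip{r_t}{\dot r_t}=-J(r_t)$. Together with \eqref{eq:brezis}, this yields (a), since $\dot q_t=-(|\dot r_t|^2-\ip{\hat r_t}{\dot r_t}^2)/|r_t|$.

For (b), expand $|y|^2=|r_t+A\beta_t|^2$ and use
\[
-2\ip{r_t}{A\beta_t}\le2tJ(r_t)\le2\int_0^tJ(r_s)\,ds=|y|^2-|r_t|^2 .
\]
For (c), note that $(t+B)J(r_t)\ge\ip{r_t}{A(\bar\beta-\beta_t)}=\ip{r_t}{r_t-\bar r}\ge|r_t|(|r_t|-|\bar r|)$. By (a), the function $(t+B)(|r_t|-|\bar r|)$ is nonincreasing.
\end{proof}

\paragraph{Derivation of \eqref{eq:rank}.}
The lower bound is Cauchy--Schwarz applied to \eqref{eq:def}. For the upper bound, let $w=\E\max_{v\in K}\ip zv=\E\|x_1\|_*/\sqrt n$. As $\V<1$, we may assume $2\varrho^2\le w^2$. The point $\Pi_{tK}z$ maximizes $\ip zv-|v|^2/2$ over $tK$, so $\E\ip{z}{\Pi_{tK}z}\ge tw-t^2\varrho^2/2$. This is at least one at $t=2/w$. Hence $\V\le\tau^2\varrho^2\le4\varrho^2/w^2$.

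\subsection{Proof of Proposition~\ref{prop:adam}}
\begin{proof}
Fix the data and $\epsilon$. Constants may depend on them and on the momentum parameters $b_1,b_2$. With $g_k=X^\top(X\theta^*+\varepsilon-X\theta_k)/n$, the update is
\[
\theta_{k+1}=\theta_k+\eta\,m_k/(\sqrt{v_k}+\epsilon),
\]
where $m_k$ and $v_k$ are the bias-corrected averages of $g_k$ and $g_k^2$. We have $m_0=g_0$ and $m_k=b_{1,k}m_{k-1}+(1-b_{1,k})g_k$ with $0\le b_{1,k}\le b_1$, and likewise for $v_k$.

We show by induction that $|m_k-g_k|\le C_1\eta|g_k|$ and that the residual norm decreases, provided $\eta$ is small. Suppose this holds up to step $k$, with $C_1\eta\le1$. The entries of $1/(\sqrt{v_k}+\epsilon)$ then lie in $[c,1/\epsilon]$. Since $X$ has full row rank, the next step multiplies the residual norm by at most $1-c'\eta$. Also $|g_{k+1}-g_k|\le C_2\eta|g_k|$, with $C_2$ independent of $C_1$. For $C_1=2C_2/(1-b_1)$ and small $\eta$,
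\[
|m_{k+1}-g_{k+1}|\le b_1(C_1+C_2)\eta|g_k|\le C_1\eta|g_{k+1}|,
\]
which closes the induction. The recursion for $v_k$ similarly gives $v_k-g_k^2=O(\eta)$.

Thus Adam is an Euler scheme for the Lipschitz equation $\dot\theta_j=g_j/(|g_j|+\epsilon)$, with an error $O(\sqrt\eta)$ in the vector field. The distance traveled after time $k\eta=t$ is at most $Ce^{-c't}$, uniformly in $\eta$. Hence the endpoints converge as $\eta\to0$.

Now let $\epsilon\to0$. The paths are 1-Lipschitz in the maximum norm. Any locally uniform limit has $\dot\theta_j=\sign(g_j)$ wherever $g_j\ne0$, so it solves \eqref{eq:flow} up to time $T$. This solution is unique. Indeed, $r_t$ is unique, and almost surely any $n$ columns of $X$ are linearly independent. While $r_t\ne0$, fewer than $n$ coordinates of $g$ vanish, and their velocities are determined by $\dot r_t$.

Finally, for $\epsilon>0$ we have $\ip{g}{\dot\theta}\ge\|g\|_\infty\|\dot\theta\|_\infty\ge c|r|\,\|\dot\theta\|_\infty$, with $c$ independent of $\epsilon$. So $-\frac d{dt}|r|\ge c\|\dot\theta\|_\infty$. The distance traveled after time $T$ is thus at most a constant times the residual at time $T$, which tends to zero with $\epsilon$.
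\end{proof}

\subsection{Gaussian Estimates}

Until the end of Appendix~\ref{app:bias} we rescale $K$ so that $\tau=1$. We also condition on $\xi$ and use homogeneity of the flow in $y$ to assume $|\xi|=1$. This changes only constants, because the original $|\xi|$ lies in $[\sigma/2,2\sigma]$ with probability at least $1-C/n$. Let $u_\perp$ be the component of $u$ orthogonal to $\xi$. For $\zeta\in(0,1)$ put
\[
\nu=\sqrt\V,\qquad\mu=\nu+2\zeta,\qquad\ell=1-\nu^2+2\zeta\nu .
\]

\begin{lemm}\label{lem:gauss}
With probability at least $1-C/(n\zeta^2)$, for all $v\in\R^d$ and all unit vectors $u\in\R^n$,
\begin{align}
\ip{\xi}{Av}&\le\ell\|v\|_K+\mu|v|,\label{eq:G1}\\
J(u)&\ge1-2\zeta\mu-\mu|u_\perp|,\label{eq:G2}\\
|\xi-Av|&\ge\sqrt{1+|v|^2}-\ell\|v\|_K-\mu|v|.\label{eq:G3}
\end{align}
Let $S\subset\delta\ball$ be a fixed compact set and $w=\E\max_{v\in S}\ip zv$. With the same probability, for all unit $u$,
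\begin{equation}\label{eq:G4}
\max_{v\in S}\ip{\xi}{Av}<w+\zeta\delta,\qquad\max_{v\in S}\ip{u}{Av}\ge w-2\zeta\delta-\delta|u_\perp| .
\end{equation}
\end{lemm}
\begin{proof}
Let $p=\Pi_Kz$. As functions of $z$, both $\ip zp-|p|^2/2$ and $|p|^2/2$ have gradient of norm at most $|p|$. By the Gaussian Poincar\'e inequality their variances are at most $\nu^2/n$. Likewise $\max_S\ip zv$ has variance at most $\delta^2/n$. Let $h\sim\mathcal N(0,I_n/n)$ be independent of $z$. By Chebyshev's inequality, outside an event of probability $C/(n\zeta^2)$,
\[
|\ip zp-1|\le\zeta\nu,\qquad\big||p|^2-\nu^2\big|\le\zeta\nu,\qquad\big|\max_{v\in S}\ip zv-w\big|<\zeta\delta,
\]
and $h$ is within $\zeta$ of a unit vector orthogonal to $\xi$. Then $|p|\le\nu+\zeta$, and optimality of $p$ gives $\max_{v\in K}\ip{z-p}{v}=\ip{z-p}{p}\le\ell$. Consequently
\begin{equation}\label{eq:aux}
\ip zv\le\ell\|v\|_K+(\nu+\zeta)|v|,\qquad
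\ip hu\ge-|u_\perp|-\zeta,\qquad
\big|\xi-|v|h\big|\ge\sqrt{1+|v|^2}-\zeta|v| .
\end{equation}
Since $A^\top\xi$ has the law of $z$, this proves \eqref{eq:G1} and the first part of \eqref{eq:G4}.

For the rest we use Gordon's theorem in the form of \cite{TOH15}. For a continuous function $\psi$, a real $x$, and compact ranges of $u$ and $v$,
\[
\PP\Big(\min_u\max_v\{\ip{u}{Av}+\psi(u,v)\}<x\Big)\le
2\,\PP\Big(\min_u\max_v\{|v|\ip hu+|u|\ip zv+\psi(u,v)\}\le x\Big).
\]
The same holds with $\min_v\max_u$ on both sides. Let $u$ range over the unit sphere.
\begin{itemize}[itemsep=0.3mm]
\item For \eqref{eq:G2}, take $v\in K$ and $\psi=\mu|u_\perp|$. On the right side choose $v=p$.
\item For \eqref{eq:G4}, take $v\in S$ and $\psi=\delta|u_\perp|$. On the right side choose the maximizer of $\ip zv$.
\item For \eqref{eq:G3}, use $\min_v\max_u$ with $\psi=-\ip u\xi+\ell\|v\|_K+\mu|v|-\sqrt{1+|v|^2}$, and let the range of $v$ increase to $\R^d$.
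\end{itemize}
In each case \eqref{eq:aux} gives the required lower bound on the right-hand min-max. Let $x$ increase to that bound.
\end{proof}

Let $\alpha_t\in[0,\pi]$ be the angle between $r_t$ and $\xi$. Then \eqref{eq:G2} reads
\begin{equation}\label{eq:speed}
q_t\ge1-2\zeta\mu-\mu\sin\alpha_t .
\end{equation}
Let $\bar\beta$ attain $\B=|\bar\beta-\beta^*|+\|\bar\beta\|_K$, and put $\kappa=\sqrt{M\B}$ and $\chi=\sqrt{\mu^2+\kappa}$. Since $\B\le M$, we have $\B\le\kappa$ and $|\bar\beta|\le2M$. With probability at least $1-C/n$,
\begin{equation}\label{eq:fixed}
|A\bar\beta|\le4M,\qquad|A(\beta^*-\bar\beta)|\le2\kappa .
\end{equation}
Define
\[
t_1=\min(\kappa,T),\qquad I=\int_{t_1}^T\sin\alpha_t\,dt,\qquad\Delta=\max_{t_1\le t\le T}|\beta_t-\bar\beta| .
\]

\begin{lemm}\label{lem:key}
There is an absolute constant $c_0>0$ with the following property. If $\chi\le c_0$, and \eqref{eq:G1}--\eqref{eq:G3} and \eqref{eq:fixed} hold, then $I+\Delta\le C\chi$.
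\end{lemm}
\begin{proof}
By Lemma~\ref{lem:det}(c) and \eqref{eq:fixed}, $|r_{t_1}|\le1+2\kappa+4M\B/\kappa=1+6\kappa$. The last bound is immediate if $\kappa=0$. By \eqref{eq:speed}, $q_t\ge1/2$, and hence $T\le3$. Integrating \eqref{eq:speed} gives
\begin{equation}\label{eq:line}
|r_t|+t\le1+C\chi^2+\mu I\qquad(t_1\le t\le T).
\end{equation}
The vector $v=\beta_t-\bar\beta$ satisfies $\ell\|v\|_K\le(1+\mu^2)(t+\kappa)\le t+C\chi^2$ and $|r_t-(\xi-Av)|\le2\kappa$. Inequalities \eqref{eq:G3} and \eqref{eq:G1} therefore give
\[
\sqrt{1+|v|^2}\le|r_t|+t+C\chi^2+\mu\Delta,\qquad\ip{\xi}{r_t}\ge1-t-C\chi^2-\mu\Delta .
\]
Combine each with \eqref{eq:line}. With $E=C\chi^2+\mu(I+\Delta)$, we get
\[
\sqrt{1+\Delta^2}\le1+E,\qquad|r_t|(1-\cos\alpha_t)\le E .
\]
Since $I\le3$ and $c_0$ is small, the first inequality forces $\Delta\le1$, and then $\Delta^2\le3E$. The second gives $\sin\alpha_t\le\sqrt{2E/|r_t|}$. On $[t_1,T]$ the norm $|r_t|$ starts below $2$ and decreases at rate at least $1/2$, so integration yields $I\le8\sqrt E$. Thus $(I+\Delta)^2\le C\chi^2+C\chi(I+\Delta)$.
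\end{proof}

\subsection{Proof of Theorem~\ref{theo:var}}
\begin{proof}
Here $y=\xi$, $\bar\beta=0$ and $t_1=0$, so $\Delta^2=\max_tR(\theta_t)$. We always take $\zeta\le\nu/100$, which gives
\[
\mu\le1.02\nu,\qquad\ell\le1-0.98\nu^2,\qquad2\zeta\mu\le0.03\nu^2 .
\]

\textbf{Step 1. Upper bound.} Take $\zeta=\nu(1-\nu^2)/100$. If $\mu\le c_0$, Lemma~\ref{lem:key} gives $\Delta\le C\nu$. Otherwise $\nu$ is bounded below. By \eqref{eq:speed}, $q_t\ge1-\mu-2\zeta\mu\ge0.4(1-\nu^2)$, so $T\le2.5/(1-\nu^2)$. By \eqref{eq:G3}, $(1-\mu)\Delta\le1+T$. Hence $\Delta\le C\nu/(1-\nu^2)^2$.

\medskip
In the remaining steps $\zeta=\nu/100$. The letter $\eta$ denotes a small absolute constant, chosen anew in each step.

\textbf{Step 2. Lower bound along the path.} Suppose $\Delta\le\eta^2\nu$. For $t\le\eta$, \eqref{eq:G1} gives
\[
\ip{\xi}{r_t}\ge1-\ell t-\mu\Delta\ge1/2,
\]
so $T>\eta$. Let $I_\eta=\int_0^\eta\sin\alpha_t\,dt$. By \eqref{eq:speed}, $|r_t|\le1-(1-2\zeta\mu)t+\mu I_\eta$. Subtracting,
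\[
0\le|r_t|(1-\cos\alpha_t)\le\mu(\Delta+I_\eta)-0.95\nu^2t .
\]
It follows that $I_\eta^2\le4\eta^2\mu(\Delta+I_\eta)$, and so $I_\eta\le C\eta^2\nu$. At $t=\eta$ the display now gives $0.95\eta\nu^2\le C\eta^2\nu^2$, which is false for small $\eta$.

\textbf{Step 3. The flow starts fast.} Let $L=\log(e/\nu^2)$ and $q^\circ=1-\nu^2/2$. We claim that
\begin{equation}\label{eq:gain}
D:=\int_0^T(q_t-q^\circ)_+\,dt\ge c\nu^2/L .
\end{equation}
Suppose $D\le\eta\nu^2/L$. Let $t_0$ be the first time at which $q_t\le1-\nu^2/4$, or $T$ if there is none. Then $t_0\le4D/\nu^2\le4\eta$, and $|r_t|\ge1-t-D\ge1/2$ on $[0,t_0]$. Thus $t_0<T$, and \eqref{eq:speed} implies $\sin\alpha_{t_0}\ge\nu/5$. In particular $t_0>0$ and $q_{t_0}=1-\nu^2/4>q^\circ$.

We now bound the same angle from above. Put $s=\min(t_0,\eta\nu^2)$. Lemma~\ref{lem:det}(b) gives $|r_s-\xi|^2\le4(s+D)\le8\eta\nu^2$, so $|\hat r_s-\xi|\le6\sqrt\eta\,\nu$. Integration by parts gives
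\[
\int_0^{t_0}t(-\dot q_t)\,dt=\int_0^{t_0}(q_t-q_{t_0})\,dt\le D .
\]
By Lemma~\ref{lem:det}(a) and Cauchy--Schwarz,
\[
|\hat r_{t_0}-\hat r_s|\le\int_s^{t_0}\sqrt{-2\dot q_t}\,dt\le\sqrt{2D\log(t_0/s)}\le2\sqrt\eta\,\nu,
\]
where we used $\log(t_0/s)\le\log(4/\nu^2)\le2L$. Hence $\sin\alpha_{t_0}\le8\sqrt\eta\,\nu$. This is a contradiction for small $\eta$, and \eqref{eq:gain} follows.

\textbf{Step 4. Lower bound at the endpoint.} Put $\delta=\eta\nu/L$ and $w(t)=\E\max_{v\in tK\cap\delta\ball}\ip zv$. This function is continuous, vanishes at zero, and is constant for large $t$. Every interpolant $v$ has $\ip{\xi}{Av}=1$. If $w(t)<1-\zeta\delta$ for all $t$, then \eqref{eq:G4} with $S=\delta\ball$ already gives $|\hat\beta|>\delta$.

Otherwise choose a deterministic $T_0$ with $w(T_0)=1-\zeta\delta$. Apply \eqref{eq:G4} to $S=T_0K\cap\delta\ball$, and put $\bar q=1/T_0$. The second part of \eqref{eq:G4} gives
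\begin{equation}\label{eq:speed2}
q_t\ge\bar q\,(1-3\zeta\delta-\delta\sin\alpha_t)\ge\bar q/2,
\end{equation}
so $\bar qT\le2$. At $u=\xi$, together with \eqref{eq:G1}, it gives $1-3\zeta\delta\le\ell T_0+\mu\delta$. Hence $\bar q\le\ell/(1-2\eta\nu^2)\le q^\circ$.

Suppose $|\hat\beta|\le\delta$. The first part of \eqref{eq:G4} shows that $\hat\beta\notin S$, and therefore $T>T_0$. Thus $\int_0^Tq_t\,dt=1<\bar qT$. Using \eqref{eq:speed2},
\[
D\le\int_0^T(q_t-\bar q)_+\,dt\le\int_0^T(\bar q-q_t)_+\,dt\le\delta\,(6\zeta+\bar qI).
\]
If $\mu\le c_0$, Lemma~\ref{lem:key} gives $\bar qI\le C\nu$. Otherwise $\bar qI\le\bar qT\le2\le C\nu$. In both cases $D\le C\eta\nu^2/L$, which contradicts \eqref{eq:gain} for small $\eta$. So $R(\hat\theta)>\delta^2=\eta^2\V/L^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:bias}}\label{app:bias}
\begin{proof}
For (a), Lemma~\ref{lem:key} gives $|\hat\beta-\beta^*|^2\le(\Delta+\kappa)^2\le C(\V+\zeta^2+\sqrt{M\B})$. Both $M$ and $\B$ scale linearly with the teacher, so undoing the normalization gives the claim. For (b), \eqref{eq:speed} gives $q_t\ge1/2$. In the original units this means $\|\hat\theta\|\le T\le2\tau|y|$. Finally, $|y|\le2\sqrt{\sigma^2+M^2}$ with probability at least $1-C/n$.
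\end{proof}

\subsection{Auxiliary Lemmas for Adam}

We drop the normalization $|\xi|=1$. Constants may now depend on $\sigma$ and on the bound for $M$. Note that $|y|\le C$ with probability tending to one.

Write $K=\prod_j[-s_j,s_j]$, where $s_j$ is proportional to $\sqrt{\lambda_j}$, and let $a_j$ be the columns of $A$. A set of indices used as a subscript denotes restriction to those coordinates. In particular $J_F(r)=\sum_{j\in F}s_j|\ip{a_j}{r}|$. Since $K$ is a product, $A_F\dot\beta_{t,F}\in\partial J_F(r_t)$.

\begin{lemm}\label{lem:tail}
Let $F$ be deterministic, with $\omega:=\sqrt{2/(\pi n)}\sum_{j\in F}s_j\to1$ and $Q:=\sum_{j\in F}s_j^2\to0$. Then, in probability,
\[
\max_{|u|=1}|J_F(u)-1|\to0,\qquad\operatorname*{ess\,sup}_{t<T}|A_F\dot\beta_{t,F}-\hat r_t|\to0,\qquad|\hat\beta_F|\to0 .
\]
Moreover, $q_t\ge1/2$ and $T\le2|y|$ with probability tending to one.
\end{lemm}
\begin{proof}
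For unit $u$ we have $\E J_F(u)=\omega$. Symmetrization and the contraction principle \cite{LT91} give
\[
\E\max_{|u|=1}|J_F(u)-\omega|\le4\,\E\Big|\sum_{j\in F}s_ja_j\Big|\le4\sqrt Q .
\]
Let $\epsilon=\max_{|u|=1}|J_F(u)-1|$. For $r\ne0$, every $p\in\partial J_F(r)$ satisfies $|p|\le1+\epsilon$ and $\ip{p}{\hat r}\ge1-\epsilon$. Hence $|p-\hat r|^2\le4\epsilon+\epsilon^2$. Finally, $q_t\ge1-\epsilon$ and $|\hat\beta_F|\le T\sqrt Q$.
\end{proof}

Thus many weak features act together as a Eu\-clid\-e\-an norm added to $J$. The next lemma identifies this with stopping at a random time. It is a counterpart for flows of the proximal decomposition in \cite{Yu13}, and is similar in spirit to the link between ridge regression and averaged iterates \cite{NR18}.

\begin{lemm}\label{lem:stop}
Let $\tilde\rho$ and $\bar\rho$ be the flows of a seminorm $J_0$ and of $J_0+|\cdot|$, both started at $\rho_0\ne0$. Put $\varphi(w)=\exp(-\int_0^wdv/|\tilde\rho_v|)$. Then $\pi=-d\varphi$ is a probability measure on $[0,\infty)$, and
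\[
\int_0^\infty\frac{\bar\rho_t}{|\bar\rho_t|}\,dt=\int\tilde\rho_w\,\pi(dw),
\]
with $0/0=0$. Suppose also that $|\rho_0|\le C$ and $\epsilon<1$. Let $\rho$ be a curve with $|\rho_t-\bar\rho_t|\le\epsilon$ for $t\ge t_0$, which spends time at most $Cx$ in $\{0<|\rho|\le x\}$ for every $x$. Replacing $\bar\rho$ by $\rho$ changes the left side by $O(t_0+\sqrt\epsilon)$.
\end{lemm}
\begin{proof}
We have $\varphi(w)\le e^{-w/|\rho_0|}$. If $\tilde\rho$ reaches zero, then $\varphi$ decreases continuously to zero at that time, because $\tilde\rho$ is Lipschitz. So $\pi$ is a probability measure with density $\varphi/|\tilde\rho|$.

In the time $t=\int_0^w\varphi$, the curve $\varphi(w)\tilde\rho_w$ has velocity $\dot{\tilde\rho}_w-\tilde\rho_w/|\tilde\rho_w|$. Since $\partial J_0$ is invariant under positive scaling, this curve is $\bar\rho$. The identity follows by changing variables.

For the last claim, discard $[0,t_0]$ and the times at which $|\rho|$ or $|\bar\rho|$ lies in $(0,\sqrt\epsilon]$. These have measure $O(t_0+\sqrt\epsilon)$. At all other times, either both curves vanish, or $t\le|\rho_0|$ and their directions differ by at most $2\sqrt\epsilon$.
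\end{proof}

\subsection{Proof of Theorem~\ref{theo:exact}}
\begin{proof}
The statement is invariant under $(\Sigma,\theta)\mapsto(\tau^2\Sigma,\theta/\tau)$, so assume $\tau=1$ and $s_j=\sqrt{\lambda_j}$. Let $H=\{j:c_j>\V^{1/4}\}$ and let $F$ be its complement. By \eqref{eq:box}, $|H|\le Cn\sqrt\V=o(n)$ and $Q\le C\V$. Since $\PP(|g|\le x)=\sqrt{2/\pi}\,x\,(1+O(x^2))$, the first equation of \eqref{eq:box} gives $\omega\to1$. So Lemma~\ref{lem:tail} applies.

\textbf{Step 1. Reduced dynamics.} Let $\Gamma$ be the projection onto the orthogonal complement of the range of $A_H$. We use the standard bounds on singular values of a Gaussian matrix, and the independence of $A_H$ from $\xi+A_F\beta_F^*$. They give a deterministic sequence $\epsilon\to0$ such that, with probability tending to one, each of
\[
\|A_H^\top A_H-I\|_{\rm op},\quad|A_H^\top y-\beta^*_H|,\quad\big||\Gamma y|^2-\sigma^2-|\beta_F^*|^2\big|,\quad\operatorname*{ess\,sup}_{t<T}|A_F\dot\beta_{t,F}-\hat r_t|
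\]
is at most $\epsilon$. We work on this event, intersected with $\{|y|\le C,\ \inf_tq_t\ge1/2\}$.

Put $u_t=A_H^\top r_t$, $\rho_t=(u_t,\Gamma r_t)$ and $J_0(u,u')=\sum_{j\in H}s_j|u_j|$. The map $r\mapsto(A_H^\top r,\Gamma r)$ preserves lengths up to a factor $1\pm\epsilon$. Hence for $t<T$,
\begin{equation}\label{eq:reduced}
\dot\rho_t=-(A_H^\top A_H\dot\beta_{t,H},0)-\rho_t/|\rho_t|+O(\epsilon),\qquad(\dot\beta_{t,H},0)\in\partial J_0(\rho_t).
\end{equation}
By \eqref{eq:brezis}, $|\dot\beta_{t,H}|\le C(1+1/t)$. So $\rho$ follows the flow of $J_0+|\cdot|$ with an error $O(\epsilon(1+1/t))$ in the velocity before time $T$, and with no error afterwards.

Let $p(w)=\Pi_{wK_H}\beta_H^*$. The flow of $J_0$ from $(\beta_H^*,\Gamma y)$ is
\[
\tilde\rho_w=(\beta_H^*-p(w),\Gamma y).
\]
Let $\bar\rho$, $\varphi$ and $\pi$ be as in Lemma~\ref{lem:stop}.

\textbf{Step 2. The initial layer.} The velocity error is not integrable at zero, so we begin the comparison slightly later. Since $\int_0^\infty J(r_t)\,dt=|y|^2/2$, there is $t_0\in[\epsilon,\sqrt\epsilon]$ with $t_0J(r_{t_0})\le C/\log(1/\epsilon)$.

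The bounds $|A\beta_t|\le2|y|$ and $|A_F\beta_{t,F}|\le2T$ show that $|\beta_{t,H}|\le C$ for all $t$. Integrating \eqref{eq:reduced} therefore gives
\[
\rho_{t_0}=(\beta_H^*-\beta_{t_0,H},\Gamma y)+o(1).
\]
Let $x=p(t_0)-\beta_{t_0,H}$, which is bounded and lies in $2t_0K_H$. The projection inequality gives $\ip{\beta_H^*-p(t_0)}{x}\ge0$. Hence
\[
|x|^2\le\ip{\beta_H^*-\beta_{t_0,H}}{x}=\ip{u_{t_0}}{x}+o(1)\le2t_0J(r_{t_0})+o(1)=o(1).
\]
Thus $\rho_{t_0}=\tilde\rho_{t_0}+o(1)$. By \eqref{eq:contract}, $|\tilde\rho_{t_0}-\bar\rho_{t_0}|\le t_0$, and then
\[
\sup_{t\ge t_0}|\rho_t-\bar\rho_t|\le o(1)+C\epsilon\log(1/\epsilon)=o(1).
\]

\textbf{Step 3. The endpoint.} Integrate \eqref{eq:reduced} up to $T$, where $u_T=0$, and apply Lemma~\ref{lem:stop}. This gives
\[
\hat\beta_H=\beta_H^*-\int_0^T\frac{u_t}{|\rho_t|}\,dt+o(1)=\int p(w)\,\pi(dw)+o(1).
\]
Coordinate $j$ of the last integral is $s_j\sign(\theta_j^*)\int_0^{|\theta_j^*|}\varphi$.

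Next, $\big||\tilde\rho_w|-N(w)\big|\le o(1)+w\sqrt Q$, and both $|\tilde\rho_w|$ and $N(w)$ lie in $[\sigma/2,C]$. So $\varphi-\Phi'\to0$ uniformly on bounded intervals, while both functions are at most $e^{-w/C}$. Hence $\sup_w|\varphi-\Phi'|\to0$. Replacing $\varphi$ by $\Phi'$ changes the integral by at most $M\sup_w|\varphi-\Phi'|$, which proves the claim on $H$.

On $F$, we have $|\hat\beta_F|\to0$ and $|(\Sigma^{1/2}\bar\theta)_F|\le\Phi(\infty)\sqrt Q\le C\sqrt Q\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:iff}}
\begin{proof}
By \eqref{eq:box}, the first condition is equivalent to $\V\to0$. Since $\sigma\le N\le C$, we have $u-\Phi(u)\asymp u\min(1,u/\tau)$. In view of Theorem~\ref{theo:exact}, it remains to show that $R(\hat\theta)\to0$ in probability implies $\V\to0$.

\textbf{Step 1. Weak features absorb the noise.} Choose integers $m$ with $m/n\to\infty$ so slowly that $(m/n)R(\hat\theta)\to0$ in probability. Let $H=\{j\le\min(m,d)\}$ and let $F$ be its complement. Since $\|A_H\|_{\rm op}^2=O_P(m/n)$, we have $A_H(\hat\beta_H-\beta_H^*)=o_P(1)$. Interpolation then gives
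\begin{equation}\label{eq:absorb}
A_F\hat\beta_F=\xi+A_F\beta_F^*+o_P(1).
\end{equation}
In particular $F$ is nonempty for large $n$. Rescale $K$ so that $\omega=1$.

By \eqref{eq:absorb}, $TJ_F(\xi)\ge\ip{\xi}{A_F\hat\beta_F}=\sigma^2+o_P(1)$. As $\E J_F(\xi)\le\sigma$, this shows $1/T=O_P(1)$. On the other hand, apply the first estimate of Lemma~\ref{lem:tail} to the first $m$ columns with equal weights. It gives $\min_{|u|=1}J(u)\ge c\,ms_m/\sqrt n$ with probability tending to one, so $T=O_P(\sqrt n/(ms_m))$. These two bounds on $T$ imply
\[
\sqrt n\,s_m=O(n/m)\to0,\qquad Q\le s_m\sum_{j\in F}s_j\to0 .
\]
Lemma~\ref{lem:tail} now applies. It gives $|\hat\beta_F|\to0$, and hence $|\beta_F^*|\to0$. Thus $A_F\hat\beta_F=\xi+o_P(1)$.

Let $\tilde r$ be the flow of $J_H$ from $y$, with associated measure $\pi$. By Lemma~\ref{lem:tail} and \eqref{eq:contract}, $r$ stays within $o_P(1)$ of the flow of $J_H+|\cdot|$ from $y$. Lemma~\ref{lem:stop} yields
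\begin{equation}\label{eq:mean}
\int\tilde r_w\,\pi(dw)=\int_0^T\hat r_t\,dt+o_P(1)=\xi+o_P(1).
\end{equation}

\textbf{Step 2. The flow of $J_H$ stays above the noise level.} For fixed $A$ and $w$, the map $\xi\mapsto\tilde r_w$ is 1-Lipschitz by \eqref{eq:contract}. The second-order Stein formula \cite{BZ21} gives
\[
\E\Big(\ip{\xi}{\tilde r_w}-\frac{\sigma^2}{n}\operatorname{div}_\xi\tilde r_w\Big)^2\le\frac{\sigma^2}{n}\E|\tilde r_w|^2+\frac{\sigma^4}{n^2}\E\|\nabla_\xi\tilde r_w\|_{\rm Frob}^2\le\frac Cn .
\]
The divergence is at most $n$, so $\E(\ip{\xi}{\tilde r_w}-\sigma^2)_+\le C/\sqrt n$ for every $w$.

Work on the event $\{|\xi|\le2\sigma,\ |y|\le C\}$. Wherever this positive part is nonzero, $|\tilde r_w|\ge\sigma/2$, so the density of $\pi$ there is at most $Ce^{-w/C}$. Hence $\int(\ip{\xi}{\tilde r_w}-\sigma^2)_+\,d\pi=o_P(1)$. Together with \eqref{eq:mean}, this gives
\[
\int(\sigma^2-\ip{\xi}{\tilde r_w})_+\,\pi(dw)=o_P(1).
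\]
Therefore $\pi\{w:|\tilde r_w|\le\sigma'\}=o_P(1)$ for every $\sigma'\in(0,\sigma)$. If $|\tilde r_{w_0}|\le\sigma'$, however, this set has $\pi$-measure at least $e^{-w_0/\sigma'}$, by the definition of $\varphi$. We conclude that $|\tilde r_{w_0}|\ge\sigma-o_P(1)$ for every fixed $w_0$.

\textbf{Step 3. Conclusion.} Apply Lemma~\ref{lem:det}(c) to $\tilde r$, with $\bar\beta=\hat\beta_H+v$ and $v\in K_H$. Here $B\le T+1$, and $\bar r=\xi-A_Hv+o_P(1)$ uniformly in $v$. Taking $w_0$ large in Step 2 gives
\begin{equation}\label{eq:nofit}
\min_{v\in K_H}|\xi-A_Hv|\ge\sigma-o_P(1).
\end{equation}
Let $z_H=A_H^\top\xi/|\xi|$ and $p=\Pi_{K_H}z_H$. Suppose that $\E|p|^2\ge2\eta>0$ along a subsequence. Since $\operatorname{Var}(|p|^2)\le4\E|p|^2/n$, we then have $\ip{z_H}{p}\ge|p|^2\ge\eta$ with probability tending to one. The part of $A_H$ orthogonal to $\xi$ is independent of $z_H$, so also $|(A_Hp)_\perp|\le2|p|$ with probability tending to one. For $0<x\le\eta$, the vector $v=xp/\ip{z_H}{p}$ lies in $K_H$ and satisfies
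\[
|\xi-A_Hv|^2\le(|\xi|-x)^2+4x^2/\eta .
\]
For small fixed $x$ this contradicts \eqref{eq:nofit}. Hence $\E|\Pi_Kz|^2\le\E|p|^2+Q\to0$.

Finally, $\omega=1$ and $\sqrt n\,s_m\to0$ imply $\frac1n\sum_{j\in F}\PP(|g|\le2\sqrt n\,s_j)\to2$. So $\tau\le2$ in the present units for large $n$, and $\V\le4\E|\Pi_Kz|^2\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{coro:power}}
\begin{proof}
Here $c_j=c_n(j/n)^{-a/2}$, and $\sum_j\min(1,c_j)\asymp n$ by \eqref{eq:box}. For $\eta\in(0,1)$,
\[
c\min(1,c_n^2)\le\V\le C(\eta+c_{\lceil\eta n\rceil}).
\]
Thus $\V\to0$ if and only if $c_n\to0$.

Let $S=\frac1n\sum_{n<j\le d}(j/n)^{-a/2}$. We always have $\min(1,c_n)S\le C$. If $c_n\to0$, the first $n$ terms of $\sum_j\min(1,c_j)$ contribute $o(n)$, and so $c_nS\asymp1$. Therefore $\V\to0$ if and only if $S\to\infty$, that is, if and only if $a\le2$ and $d/n\to\infty$. In that case
\[
\tau\asymp\frac{\sqrt n}{\sum_{n<j\le d}j^{-a/2}}\asymp
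\begin{cases}\sqrt n/d^{1-a/2},&a<2,\\ \sqrt n/\log(d/n),&a=2.\end{cases}
\]
For a fixed, nonzero, finitely supported teacher, the second condition of Theorem~\ref{theo:iff} is $\tau\to\infty$. This gives the stated ranges. If $a\le1$ and $d/n\to\infty$, then $\tau\le C\sqrt{n/d}\to0$. Hence $\Phi\le C\tau\to0$, and Theorem~\ref{theo:exact} gives $R(\hat\theta)\to\|\theta^*\|_\Sigma^2$.
\end{proof}

\end{document}
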